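# Modal Analysis with Logarithmically Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless Structural Health Monitoring (SHM) systems spend much of their energy sending vibration data to a central node. We determine how many bits N sensors must send for the central node to recover K mode shapes to accuracy ε. The structure is damped, the samples are real and noisy, and the ambient load has an unknown spectrum. For every sensor layout in general position and almost every load, there is a sharp threshold. If K ≤ N ≤ 2K−2, every protocol needs on the order of 1/ε² bits, even with interaction and unlimited recording time. If N ≥ 2K−1, on the order of K log(1/ε) bits per sensor are necessary and sufficient. For almost every system, 2K sensors need no synchronization at all. When the load is known to be white, K sensors suffice for both conclusions. By contrast, every linear compressive scheme needs on the order of 1/ε² measurements.

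## I. Introduction

### A. Wireless SHM systems

An SHM system watches a bridge or a building for changes in its modal frequencies, damping ratios and mode shapes. The structure usually stays in service, so these parameters must be inferred from its response to wind and traffic, which are not measured.

When the sensors run on batteries, transmitting a record costs more energy than processing it on board [1]. The designer therefore wants to know how little the sensors can transmit. One sensor can find the frequencies and damping ratios alone. A mode shape, however, relates the motion at different places. It is normally computed from cross-correlations, which require synchronized records to be brought together.

### B. Compressive Sensing in wireless SHM systems

Park, Wakin and Gilbert [2] showed that mode shapes can be estimated from compressive measurements without reconstructing the signals. They treat an undamped structure in free vibration, with as many sensors as modes. Their two randomized schemes use a number of measurements proportional to 1/ε². They assume synchronized sensors and leave open the accounting in bits. They also suggest that the theory should extend to real, noisy data from a damped structure in service.

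Later work obtained exact recovery by atomic norm minimization [3] and allowed damping [4], [5]. These results still concern free vibration, where each record is a sum of a few exponentials. Under an ambient load the record has no such short description, and it is not clear that compression helps.

### C. Contributions

We find the communication cost of modal analysis under ambient loads, over all possible encodings. It changes abruptly with the number of sensors.

| Load | Sensors | Total bits as ε → 0 |
|---|---|---|
| Unknown spectrum | K ≤ N ≤ 2K−2 | Θ(1/ε²) |
| Unknown spectrum | N ≥ 2K−1 | Θ(NK log(1/ε)) |
| Known to be white | N ≥ K | Θ(NK log(1/ε)) |

Below the threshold, no scheme improves on sending rounded raw samples by more than a constant factor. Above it, the cost falls exponentially. Our algorithm attains the smaller cost with one message per sensor and a recording time of optimal order. We also show that no linear compressive scheme attains it.

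The cause is an inverse spectral theorem: with enough sensors, the mode shapes are determined exactly by the *auto*covariances of the individual records. With 2K sensors this holds globally, up to the polarity of each sensor, so the records need not even overlap in time.

## II. Background

We write ∘ for the entrywise product and ∂ for the time derivative. Division of vectors is entrywise, and ‖·‖ is the Euclidean or operator norm.

### A. Single-degree-of-freedom system

A mode with natural frequency $\omega_n$ and damping ratio $\xi_n\in(0,1)$ obeys

$$p_n(\partial)q_n=f_n,\qquad p_n(s)=s^2+\gamma_ns+\omega_n^2,\qquad \gamma_n=2\xi_n\omega_n .$$

Its pole $\lambda_n$ is the root of $p_n$ in the upper half plane. Let $a_n$ and $g_n$ be the free motions with $(a_n,\dot a_n)(0)=(1,0)$ and $(g_n,\dot g_n)(0)=(0,1)$.

### B. Multiple-degree-of-freedom system

Consider a classically damped structure with $K\ge2$ active modes and $N\ge K$ sensors. The displacements at the sensors are

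$$u(t)=\Psi q(t),\qquad \Psi\in\mathbb R^{N\times K}.$$

The columns $\psi_n$ of $\Psi$ are the mode shapes, and its $l$th row $x_l$ belongs to sensor $l$. Rows of matrices are treated as column vectors. We fix the scale of the modes by taking $x_1=(1,\dots,1)$.

Sensor $l$ records $u_l(jT_s)$, $j=1,\dots,M$, in independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. We assume that the $\omega_n$ are distinct and that $0<\operatorname{Im}\lambda_1<\dots<\operatorname{Im}\lambda_K<\pi/T_s$.

**Definition 1.** The sensors are in *general position* if $\Psi$ has no zero entry and any $K$ of its rows are linearly independent.

The first $K$ modes of a string or a simply supported beam form a Chebyshev system [6]. For these structures, any distinct locations that avoid the nodes are in general position.

### C. Ambient loads

The load $f=(f_1,\dots,f_K)$ is a zero-mean stationary Gaussian process with covariance $R_f(\tau)=\mathbb E f(t+\tau)f(t)^T$, and $q$ is the stationary response. We consider two classes.

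- **Colored loads.** $R_f$ is any finite matrix-valued measure supported on $[-\tau_0,\tau_0]$ whose spectral density is bounded below by a positive multiple of $I$. The bound $\tau_0>0$ on the memory is known but arbitrary.
- **White loads.** $R_f=\Sigma\,\delta(\tau)$, where $\Sigma$ is positive definite and unknown.

A *system* is a triple $(\lambda,\Psi,R_f)$. Neighborhoods of a system are taken within its class, using the total variation norm for $R_f$.

## III. Problem Formulation

### A. Protocols and their cost

A protocol may choose any record length $M$. The sensors then broadcast bits in as many rounds as they like. Computation, shared randomness and messages from the central node are free. At the end, the central node outputs $\hat\Psi$.

**Definition 2.** A protocol is *ε-accurate* on a set $\mathcal U$ of systems if, for every system in $\mathcal U$, we have $\max_n\|\hat\psi_n-\psi_n\|\le\varepsilon$ with probability at least $3/4$. We write $\mathrm{bits}(\varepsilon)$ for the least total bit budget of such a protocol.

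A bound holds *near* a system if it holds for every sufficiently small neighborhood $\mathcal U$ and all sufficiently small ε. Constants $c,C>0$ may depend on the system and on $\mathcal U$, but never on ε or $M$. Our lower bounds thus apply even when the structure and its load are already known approximately.

### B. The relationship to the autocovariances

Beyond the memory of the load, the covariance of the response behaves like a free decay. There are real $K\times K$ matrices $P$ and $L$, depending linearly on $R_f$, such that

$$R_q(\tau)_{nm}=P_{nm}a_n(\tau)+L_{nm}g_n(\tau),\qquad \tau\ge\tau_0. \tag{1}$$

At these lags the autocovariance of sensor $l$ is $\sum_n[\alpha_{ln}a_n(\tau)+\beta_{ln}g_n(\tau)]$, where

$$\alpha_l=x_l\circ Px_l,\qquad \beta_l=x_l\circ Lx_l. \tag{2}$$

Each sensor can estimate $\lambda$, $\alpha_l$ and $\beta_l$ alone. The difficulty is that (2) mixes the mode shapes with the unknown load.

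As the load ranges over the colored class, $(P,L)$ fills an open subset of $\mathbb R^{2K^2}$. For white loads, $P$ is symmetric and

$$L=W\circ P,\qquad W_{nm}=\frac{\omega_m^2-\omega_n^2}{\gamma_n+\gamma_m},\qquad \Sigma_{nm}=P_{nm}\Big[\gamma_n\omega_m^2+\gamma_m\omega_n^2+\frac{(\omega_m^2-\omega_n^2)^2}{\gamma_n+\gamma_m}\Big]. \tag{3}$$

Appendix A verifies these facts. For a fixed structure, *almost every load* means every load whose $(P,L)$ avoids the zeros of some polynomial that does not vanish identically on the class. Such loads form an open dense set.

### C. Local statistics in modal analysis and distributed estimation

The decay law (1) underlies the Natural Excitation Technique [7], and (3) is classical in random vibration [8]. Engineers have long approximated the magnitudes of mode shapes by square roots of spectral peaks [9]. This ignores the coupling between modes in (2), and the resulting bias does not vanish as the record grows.

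Decentralized methods reduce traffic by exchanging selected Fourier coefficients [10] or by working in local groups [11]. Asynchronous records have been handled by Bayesian fitting of an approximate spectral model [12]. To our knowledge, this literature contains no communication lower bound and no exact identifiability theorem for autocovariances.

In multiterminal statistics it is well known that marginal distributions can be communicated at zero rate [13]. Hadar, Liu, Polyanskiy and Shayevitz [14] proved that a single correlation costs Θ(1/ε²) bits. Rahmani, Yassaee and Aref [15] obtained the same dependence on ε, up to logarithms, for unstructured covariance matrices. Our lower bound uses the main inequality of [14] and its idea of shifting the null hypothesis with shared randomness. The new task is to decide when mode shapes are functions of the marginals.

## IV. Main Results

Proofs appear in the Appendix. Write $\theta=(\lambda,\Psi,P,L)$, subject to (3) in the white class, and let

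$$G(\theta)=(\lambda;\ \alpha_1,\dots,\alpha_N;\ \beta_1,\dots,\beta_{N_*}).$$

Here $N_*=N$ for white loads. For colored loads $N_*=2K-1$, which requires $N\ge2K-1$. Our method inverts $G$.

> **Algorithm 1: Mode shapes from autocovariances**
>
> *At each sensor:*
> 1. Compute the sample autocovariance at $4K$ consecutive lags, starting at $\lceil\tau_0/T_s\rceil$.
> 2. Apply Prony's method to estimate $\lambda$, $\alpha_l$ and $\beta_l$.
> 3. Send this sensor's entries of $G$ to precision $M^{-1/2}$. Only sensor 1 sends $\lambda$.
> 4. Send a preamble of the first $M_0$ samples, rounded to integers at random and without bias.
>
> *At the central node:*
>
> 5. Assemble the estimate $\hat G$, and compute a coarse estimate $\theta^{(0)}$ from the preambles.
> 6. Starting at $\theta^{(0)}$, repeat $\theta\leftarrow\theta+dG(\theta^{(0)})^{\dagger}(\hat G-G(\theta))$ for $\lceil\log_2M\rceil$ steps, where † is the pseudoinverse.

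The preamble length $M_0$ does not depend on ε. If no suitable value is known, it may grow arbitrarily slowly with $M$. Only the preamble needs a common clock.

### A. Colored loads

**Theorem 3.** *Fix any structure with sensors in general position. For almost every colored load, the following holds near the resulting system.*

*(a) If $K\le N\le2K-2$, then*
$$c/\varepsilon^2\le \mathrm{bits}(\varepsilon)\le C/\varepsilon^2 .$$
*The upper bound is attained by sending rounded raw samples.*

*(b) If $N\ge 2K-1$, then*
$$K(N-1)\log_2\tfrac1\varepsilon-C\le\mathrm{bits}(\varepsilon)\le K(N+2K+1)\log_2\tfrac1\varepsilon+C .$$
*The upper bound is attained by Algorithm 1 with $M=O(\varepsilon^{-2})$.*

*Both statements also hold at almost every white load, regarded as a member of the colored class.*

The theorem does not require orthogonal mode shapes, distinct modal amplitudes or light damping. Algorithm 1 also returns the frequencies and damping ratios to accuracy $O(\varepsilon)$. The two leading constants in (b) differ by a factor of at most 4, and their ratio tends to 1 as $N/K$ grows.

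A count explains the threshold. Each sensor supplies $2K$ numbers in (2) and brings only $K$ unknowns. The surplus must pay for the $2K^2-K$ unknowns that remain in the load after rescaling. The proof that this count is exact resembles the argument for $2K-1$ measurements in real phase retrieval [16].

Some loads must be excluded. For white loads with uncorrelated modal forces, regarded as colored, the cost at $N=2K-1$ is still of order $1/\varepsilon^2$ (Appendix E). The constants in (b) therefore deteriorate near such loads.

### B. White loads

If the load is known to be white, the logarithmic regime includes the configuration $N=K$ studied in [2].

Let $X=\Psi\operatorname{diag}(P_{nn}^{1/2})$ contain the mode shapes scaled by their root-mean-square amplitudes. Let $\kappa$ be its condition number, and let $\mu=\max_{l,n}\|X_l\|/|X_{ln}|$, where $X_l$ is its $l$th row. Put $\delta_{\min}=\min_{n\ne m}|\omega_n-\omega_m|$.

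**Theorem 4.** *Let $N\ge K$ sensors be in general position. In the white class,*
$$K(N-1)\log_2\tfrac1\varepsilon-C\le\mathrm{bits}(\varepsilon)\le 2K(N+1)\log_2\tfrac1\varepsilon+C$$
*near almost every load, and near every load for which*
$$\frac{\max_n\gamma_n}{\delta_{\min}}\le\frac{1}{4\sqrt{\mu\kappa(1+\ln K)}}. \tag{4}$$
*The upper bound is attained by Algorithm 1 with $M=O(\varepsilon^{-2})$.*

Condition (4) asks that the resonance peaks be narrow compared with their spacing. It places no restriction on the correlations between the modal forces.

### C. Unsynchronized sensors

The preamble only selects the correct solution of (2). The next theorem shows when it can be dropped.

**Theorem 5.** *Let $N\ge2K$ in the colored class, or $N\ge K$ in the white class. For Lebesgue-almost every $\theta$, any system of the same class with the same autocovariances has the same poles and the same $\Psi$, up to the signs of its rows.*

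*Suppose further that each sensor records $M$ samples from an arbitrary unknown starting time, and sends only its estimate of $(\lambda,\alpha_l,\beta_l)$ to precision $M^{-1/2}$. Then a least-squares fit of (2) recovers $\Psi$, up to those signs, with error $O(M^{-1/2})$ in probability.*

The sign ambiguity is unavoidable, since reversing a sensor does not change its autocovariance. It disappears if the sign pattern of one mode is known, as it is for the first mode of a simply supported beam.

Under a stationary load, a single sensor moved through $2K$ positions therefore determines $K$ mode shapes, with no reference sensor. With $K\le N\le 2K-2$ positions and a colored load this is impossible, by the construction in Appendix E. The least-squares problem is nonconvex, and we do not claim an efficient solver for it.

### D. Linear compressive measurements

**Theorem 6.** *Suppose the central node receives, at infinite precision, $M'$ linear functionals of the samples, chosen independently of the data and possibly at random. Near any system of either class, ε-accuracy requires $M'\ge c/\varepsilon^2$.*

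This covers uniform subsampling, random subsampling and random matrix multiplication. Such schemes may reduce the constant substantially, but they cannot change the exponent. Taking all $NM$ samples as the functionals shows that the record length of Algorithm 1 has optimal order in ε, even among centralized methods.

## V. A Worked Example

For two modes, (2) can be inverted by hand. Take $\omega=(1,2)$, $\gamma_1=\gamma_2=0.3$, $\psi_1=(1,2,1)$ and $\psi_2=(1,-1,-2)$. Let the load be white with $\Sigma_{11}=0.6$, $\Sigma_{22}=2.4$ and $\Sigma_{12}=0.825$. The central node is not told that it is white. Listed across the three sensors, the coefficients are

$$\alpha_{\cdot1}=(1.05,\,3.9,\,0.9),\qquad \alpha_{\cdot2}=(1.05,\,0.9,\,3.9),\qquad \beta_{\cdot1}=-\beta_{\cdot2}=(0.25,\,-0.5,\,-0.5).$$

Taking square roots of $\alpha_{\cdot1}$ gives the biased estimate $(1,\,1.93,\,0.93)$ of $\psi_1$.

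Instead, let $w$ be normal to both mode shapes. By (2), the vector $w/\psi_n$ is orthogonal to $\alpha_{\cdot n}$ and $\beta_{\cdot n}$, so it is parallel to their cross product $\nu_n$. We find $\nu_1\propto(2,-1,2)$ and $\nu_2\propto(2,2,-1)$.

Since $\psi_n\propto w/\nu_n$ is orthogonal to $w$, the vector $w\circ w$ is orthogonal to $1/\nu_1$ and $1/\nu_2$. Hence $w\circ w\propto(1,1,1)$. Choosing signs so that $\psi_1$ is positive gives $w=(1,-1,1)$, which returns both mode shapes exactly.

With only two sensors, (2) can be solved for $P$ and $L$ at every nearby $\Psi$. The autocovariances then cannot distinguish nearby mode shapes.

All of our results assume real mode shapes, a known number of modes and a stationary load of finite memory. They describe the regime of small ε and have not been tested on field data.

## Appendix

We first collect four tools and then prove each theorem. We use repeatedly that (2) and the relation $L=W\circ P$ are unchanged by the rescaling

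$$(\Psi,P,L)\mapsto(\Psi D,\ D^{-1}PD^{-1},\ D^{-1}LD^{-1}),\qquad D\text{ invertible and diagonal}. \tag{5}$$

### A. Perturbation of the load

Let $g_n^+(\tau)=g_n(\tau)1_{\tau\ge0}$ and $g_n^-(\tau)=g_n^+(-\tau)$. Then

$$(R_q)_{nm}=g_n^+*(R_f)_{nm}*g_m^-.$$

Thus $p_n(\partial)(R_q)_{nm}=(R_f)_{nm}*g_m^-$ vanishes for $\tau>\tau_0$, which proves (1). The formula also shows that $(P,L)$ depends continuously on the system, and that $\|R_q(\tau)\|\le Ce^{-c|\tau|}$ uniformly on a small neighborhood. The derivatives of $g_n^\pm$ up to order two are finite measures, so those of $R_q$ up to order four are too.

Define $(\mathcal DR)_{nm}=p_n(\partial)p_m(-\partial)R_{nm}$. By the Fourier transform, $R_q$ is the only integrable solution of $\mathcal DR=R_f$.

Fix a smooth $\chi$ that vanishes near $0$ and equals $1$ on $[\tau_0/2,\infty)$. Given matrices $P'$ and $L'$, put

$$H(\tau)_{nm}=\chi(\tau)\,[P'_{nm}a_n(\tau)+L'_{nm}g_n(\tau)],\qquad H(-\tau)=H(\tau)^T\qquad(\tau\ge0). \tag{6}$$

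Then $\mathcal DH$ is supported on $[-\tau_0,\tau_0]$, has a Hermitian Fourier transform, and has total variation $O(\|P'\|+\|L'\|)$. For small $P'$ and $L'$, the measure $R_f+\mathcal DH$ is therefore a colored load, with coefficients $(P+P',L+L')$. So the map from colored loads to $(P,L)$ is open.

For white loads, $P=\mathbb Eqq^T$ and $L=\mathbb E\dot qq^T$. Put $T=\mathbb E\dot q\dot q^T$. Stationarity of these three moments gives

$$L=-L^T,\qquad T_{nm}=\gamma_nL_{nm}+\omega_n^2P_{nm},\qquad \Sigma_{nm}=(\gamma_n+\gamma_m)T_{nm}+(\omega_m^2-\omega_n^2)L_{nm}.$$

Together with $T=T^T$, these yield (3).

Finally, any antisymmetric $L$ equals $W\circ E$ for some symmetric $E$, because the $\omega_n$ are distinct. Hence

$$(I+tE,\ tL)\ \text{ comes from a white load for all small } t. \tag{7}$$

### B. Analysis of Algorithm 1

**Lemma 7.** *Suppose $\Psi$ has rank $K$ and every $\alpha_{ln}\ne0$. Then the following hold near the system.*

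1. *Rounded raw samples give ε-accuracy with $C/\varepsilon^2$ bits.*
2. *If $dG(\theta)$ is injective and $G$ has $p$ real entries, Algorithm 1 is ε-accurate with $M=O(\varepsilon^{-2})$ and $p\log_2(1/\varepsilon)+C$ bits.*
3. *Every ε-accurate protocol needs $K(N-1)\log_2(1/\varepsilon)-C$ bits.*

*Proof.* By Isserlis' formula and the decay of $R_q$, each sample covariance at a fixed positive lag has mean square error $O(1/M)$. This remains true after unbiased rounding, since the rounding errors are bounded and, given the data, independent with mean zero.

At the chosen lags, each autocovariance is a sum of $2K$ exponentials with distinct nodes and nonzero amplitudes. Its Hankel matrix is invertible and the roots are simple, so Prony's method is smooth near the true values. Thus $\|\hat G-G(\theta)\|=O(M^{-1/2})$ in probability.

The full covariance matrices at these lags determine $\theta$ smoothly, as follows. The $(1,1)$ entry gives the poles. Linear equations then give the coefficients of $a_n$ and $g_n$ in $R_u$. These are $\psi_n(\Psi P_n)^T$ and $\psi_n(\Psi L_n)^T$, where $P_n$ and $L_n$ are the $n$th rows. The first column of the former is $\alpha_{1n}\psi_n$, which gives $\Psi$. Applying $\Psi^\dagger$ gives $P$ and $L$. In the white class we symmetrize $P$ and apply (3).

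This estimator has error $O(M^{-1/2})$ in probability, and the rounded samples take $O(M)$ bits on average in unary code. Stopping at a fixed budget proves part 1.

For part 2, let $\theta^{(0)}$ be this estimator applied to the preambles, and let $A=dG(\theta^{(0)})^\dagger$. There is an $r>0$ such that $\|A\|\le C$ and $\|I-A\,dG(\vartheta)\|\le1/2$ whenever $\theta^{(0)}$ and $\vartheta$ lie within $r$ of $\theta$. A constant $M_0$ puts $\theta^{(0)}$ in this ball with probability $0.9$. While the iterates remain in the ball,

$$\|\theta^{(i+1)}-\theta\|\le\tfrac12\|\theta^{(i)}-\theta\|+C\|\hat G-G(\theta)\| .$$

For large $M$ they do remain there, and the final error is $O(M^{-1/2})$ in probability. Each entry of $\hat G$ costs $\frac12\log_2M+O(1)$ bits. All of these estimates are uniform on a small neighborhood.

For part 3, the neighborhood contains $(c/\varepsilon)^{K(N-1)}$ systems whose mode shapes are more than $2\varepsilon$ apart. Once its randomness is fixed, a $b$-bit protocol has at most $2^b$ outputs, each correct for at most one of them. So $2^b\ge\frac34(c/\varepsilon)^{K(N-1)}$. ∎

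### C. The Jacobian for colored loads

For $N\ge2K-1$, both $\theta$ and $G(\theta)$ have $K(N+2K+1)$ real entries.

**Lemma 8.** *Let $N\ge2K-1$ sensors be in general position. Then $\det dG\cdot\prod_{l,n}\alpha_{ln}$, as a polynomial in $(P,L)$, does not vanish identically, even on the pairs that come from white loads.*

*Proof.* First take $N=2K-1$, and let $\mathcal S$ be the column space of $\Psi$. By general position, a nonzero vector of $\mathcal S$ has at most $K-1$ zeros. For $w\in\mathcal S$, consider the linear map

$$\mathcal S\times\mathcal S\to\mathbb R^{2K-1},\qquad (y,z)\mapsto y\circ w+\psi_n\circ z. \tag{8}$$

Its kernel contains $(\psi_n,-w)$. We claim that this vector spans the kernel for some $w$.

Choose $w\ne0$ vanishing at $K-1$ sensors, and let $(y,z)$ be in the kernel. Since $\psi_n$ has no zeros, $z$ vanishes at the same sensors, so $z=tw$ for a scalar $t$. Then $y+t\psi_n\in\mathcal S$ vanishes at the other $K$ sensors and must be zero. This proves the claim.

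It follows that (8) has rank $2K-1$ for all $w$ outside a proper algebraic subset of $\mathcal S$. Its image does not change if a multiple of $\psi_n$ is added to $w$. With $w=\Psi L_n$, the rank therefore depends only on the off-diagonal entries of the $n$th row of $L$. So a generic antisymmetric $L$ gives rank $2K-1$ for every $n$. Fix such an $L$, and take $P=I$.

Let $\delta\theta$ be in the kernel of $dG$. Then $\delta\lambda=0$, and differentiating (2) gives, for each $n$,

$$\psi_n\circ(2\,\delta\psi_n+\Psi\,\delta P_n)=0,\qquad \delta\psi_n\circ\Psi L_n+\psi_n\circ(\delta\Psi\,L_n+\Psi\,\delta L_n)=0 .$$

The first equation puts every $\delta\psi_n$ in $\mathcal S$. The second then describes an element of the kernel of (8), so $\delta\psi_n$ is a multiple of $\psi_n$. Its first entry is zero by our normalization. Hence $\delta\Psi=0$, and then $\delta P=\delta L=0$.

If $N>2K-1$, apply this argument to the first $2K-1$ sensors. For each remaining sensor, $0=\delta\alpha_l=2x_l\circ\delta x_l$ gives $\delta x_l=0$.

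At $P=I$ we also have $\alpha_{ln}=x_{ln}^2\ne0$. So the polynomial is nonzero at $(I,L)$, and by continuity at $(I+tE,L)$ for small $t$. Multiplying $L$ by $t\ne0$ only rescales the $\beta_l$. The polynomial is therefore nonzero at the white pair (7). ∎

### D. A communication inequality

We use the following result.

**Theorem 9** ([14], equation (10)). *Two parties observe $\mathbf X$ and $\mathbf Y$, whose coordinates are i.i.d. pairs of standard Gaussians with correlation $\rho$. Let $\Pi$ be the transcript of any interactive protocol, and let $\mathbb P^\rho$ denote the joint law. Then*
$$D(\mathbb P^\rho_{\mathbf X\Pi}\,\|\,\mathbb P^0_{\mathbf X\Pi})\le\rho^2\,I(\Pi;\mathbf X,\mathbf Y).$$

By Pinsker's inequality, the laws of a $b$-bit transcript under $\rho$ and under $0$ are within $\rho\sqrt b$ in total variation.

**Lemma 10.** *Let $V_0,V_1\succeq\sigma^2I$ be covariance matrices of the stacked Gaussian records, with the same diagonal block for each sensor. Suppose $\|V_1-V_0\|\le\rho\sigma^2/2$ with $0<\rho<1$. Then the outputs of any $b$-bit protocol under $V_0$ and $V_1$ are within $\lceil\log_2N\rceil\rho\sqrt b$ in total variation.*

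*Proof.* Label the sensors by distinct binary strings of length $k=\lceil\log_2N\rceil$. Let $\Delta^{(i)}$ keep those blocks of $V_1-V_0$ whose two labels agree in the first $i$ digits. Then $\|\Delta^{(i)}\|\le\rho\sigma^2/2$ and $\Delta^{(k)}=0$. The matrices $V^{(i)}=V_1-\Delta^{(i)}\succeq\sigma^2I/2$ lead from $V_0$ to $V_1$. It suffices to bound each step by $\rho\sqrt b$.

For step $i$, divide the sensors between two parties according to digit $i$. The difference $V^{(i)}-V^{(i-1)}$ is the off-diagonal part of $\Delta^{(i-1)}$ for this division. So

$$V^{(i)}-V^{(i-1)}=\frac{\sigma^2}{2}\begin{pmatrix}0&\Gamma\\ \Gamma^T&0\end{pmatrix},\qquad\|\Gamma\|\le\rho .$$

Given $\mathbf X$ and $\mathbf Y$ as in Theorem 9, the parties form

$$Z_1=\mathbf X,\qquad Z_2=\rho^{-1}\Gamma^T\mathbf Y+(I-\rho^{-2}\Gamma^T\Gamma)^{1/2}\mathbf Y',$$

where $\mathbf Y'$ is an independent standard Gaussian vector. They add $\sigma(Z_1,Z_2)/\sqrt2$ to an independent shared Gaussian vector with covariance $V^{(i-1)}-\sigma^2I/2$.

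The sum has covariance $V^{(i-1)}$ if the correlation is $0$, and $V^{(i)}$ if it is $\rho$. The parties run the protocol on this sum. Applying Theorem 9 conditionally on all randomness other than $\mathbf X$ and $\mathbf Y$ gives the bound. ∎

### E. Proof of Theorem 3 (colored loads)

Part (b) follows from Lemmas 7 and 8.

For part (a), append fictitious rows to $\Psi$ to obtain $2K-1$ sensors in general position. Take any load at which the polynomial of Lemma 8 for the enlarged matrix is nonzero. Lemma 7 gives the upper bound. For the lower bound, we move the mode shapes without changing the law of any single record.

*Step 1: a curve of parameters.* For the enlarged matrix, $G$ is a local diffeomorphism. Let $\theta_s=G^{-1}(G(\theta)+sv)$, where $v$ is supported on the entries $(\alpha_l,\beta_l)$ of the fictitious sensors. Along this curve, the poles and the coefficients of the $N$ actual sensors are constant.

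Suppose the actual rows have zero velocity at $s=0$. Then (2) gives $\dot Px_l=\dot Lx_l=0$ for $l\le N$, so $\dot P=\dot L=0$. Only the fictitious rows move, and such velocities form a space of dimension $K(2K-1-N)$. The vectors $v$ form a space of twice this dimension. We may therefore choose $v$ so that the matrix $\Psi_s$ of actual rows $x_{l,s}$ satisfies $\|\Psi_s-\Psi\|\ge c|s|$.

*Step 2: matching all lags.* Let $H_s$ be given by (6) with $(P',L')=(P_s-P,L_s-L)$. For $l\le N$, put

$$e_{l,s}(\tau)=x_l^TR_q(\tau)x_l-x_{l,s}^T(R_q+H_s)(\tau)\,x_{l,s}.$$

This function is even, and by Step 1 it vanishes for $|\tau|\ge\tau_0$. By Appendix A, it and its derivatives up to order four are measures of total mass $O(|s|)$.

The matrices $x_lx_l^T$ are linearly independent. To see this, fix $l$ and split the other rows into two groups of at most $K-1$. Each group is annihilated by a linear form that does not annihilate $x_l$. The product of the two forms vanishes at every row except $x_l$.

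Hence, for small $s$, there are bounded symmetric matrices $A_{l,s}$ with $x_{j,s}^TA_{l,s}x_{j,s}=1_{j=l}$. Define

$$R^s=R_q+H_s+\sum_{l\le N}e_{l,s}A_{l,s}.$$

The measure $\mathcal DR^s$ is supported on $[-\tau_0,\tau_0]$, has a Hermitian Fourier transform, and is within $O(|s|)$ of $R_f$. For small $s$ it is a colored load, and its response has covariance $R^s$. By construction,

$$x_{l,s}^TR^s(\tau)\,x_{l,s}=x_l^TR_q(\tau)\,x_l\qquad\text{for all }\tau\text{ and all }l\le N.$$

*Step 3: the two systems are hard to distinguish.* Their response covariances differ by at most $C|s|e^{-c|\tau|}$ at lag $\tau$. Summing over lags, the covariance matrices of the stacked records differ by at most $C|s|$ in operator norm, for every $M$. Their diagonal blocks agree, and both dominate $\sigma^2I$.

Take $s$ to be a constant multiple of ε, large enough that the mode shapes are more than $2\varepsilon$ apart. For small ε both systems lie in $\mathcal U$. The outputs of an ε-accurate protocol must then be at least $1/2$ apart in total variation. Lemma 10 gives $C\varepsilon\sqrt b\ge1/2$. ∎

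*Exceptional loads.* Let $N=2K-1$, let $P$ be positive diagonal, and let $L=0$. Choose $E\ne0$ with $Ex_1=0$, and put $P_s=P+sE$ and $L_s=0$. The implicit function theorem gives rows $x_{l,s}$ that preserve (2), with $x_{1,s}=x_1$. Their velocities $-\frac12P^{-1}Ex_l$ are not all zero. Steps 2 and 3 apply unchanged, so the cost is of order $1/\varepsilon^2$.

### F. Proof of Theorem 4 (white loads)

By Lemma 7, it suffices to show that $dG$ is injective and every $\alpha_{ln}\neq0$. Using (5), we change to the normalization $P_{nn}=1$, so that the $x_l$ are the rows of $X$. Write $P=I+E$, $\tilde L=\operatorname{diag}(\omega)^{-1}L$, $\gamma=\max_n\gamma_n$ and $\eta=\gamma/\delta_{\min}$.

A vector in the kernel has $\delta\lambda=0$. Let $Y=\delta X$ have rows $y_l$. Differentiating (2) and dividing by $x_l$ gives

$$2y_l+\delta P\,x_l=-y_l\circ\frac{Ex_l}{x_l}-Ey_l,\qquad \delta\tilde L\,x_l=-y_l\circ\frac{\tilde Lx_l}{x_l}-\tilde Ly_l .$$

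The right sides have norms at most $2\mu\|E\|\|y_l\|$ and $2\mu\|\tilde L\|\|y_l\|$. By (3), $|\delta P_{nm}|\le2\eta|\delta\tilde L_{nm}|$. Summing squares over $l$, we obtain

$$(2-2\mu\|E\|)\|Y\|_F\le\|\delta P X^T\|_F\le2\eta\kappa\|\delta\tilde LX^T\|_F\le4\eta\kappa\mu\|\tilde L\|\,\|Y\|_F .$$

So $Y=0$ and $\delta P=0$ whenever

$$\mu\big(\|E\|+2\eta\kappa\|\tilde L\|\big)<1. \tag{9}$$

Condition (9) also gives $\alpha_{ln}=x_{ln}(x_{ln}+(Ex_l)_n)\ne0$.

When $\Sigma$ is diagonal, $E=\tilde L=0$ and (9) holds. In the original normalization, the $\alpha_{ln}$ and the minors of $dG$ are polynomials in $P$. This proves the claim for almost every load.

For a general load, $|\Sigma_{nm}|\le\sqrt{\Sigma_{nn}\Sigma_{mm}}\le2\gamma\omega_n\omega_m$. Then (3) gives, for $n\neq m$,

$$|E_{nm}|\le\frac{\gamma^2}{(\omega_n-\omega_m)^2},\qquad|\tilde L_{nm}|\le\frac{2\gamma}{|\omega_n-\omega_m|}.$$

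The $j$th frequency on either side of $\omega_n$ is at least $j\delta_{\min}$ away from it. Bounding row and column sums gives $\|E\|\le\pi^2\eta^2/3$ and $\|\tilde L\|\le4\eta(1+\ln K)$. The left side of (9) is thus at most $12\mu\kappa\eta^2(1+\ln K)$, which is at most $3/4$ under (4). ∎

### G. Proof of Theorem 5 (unsynchronized sensors)

We follow a familiar principle in algebraic identifiability: one more generic observation often turns local uniqueness into global uniqueness. We use standard facts on semialgebraic sets [17] and on the normalization of a variety [18].

The autocovariances determine the poles and the coefficients (2) whenever all $\alpha_{ln}\neq0$. Fix the poles, and let $\mathcal B$ be the linear space of pairs $B=(P,L)$ spanned by the class. Write

$$Q_B(x)=(x\circ Px,\ x\circ Lx),\qquad F_N(\Psi,B)=(Q_B(x_l))_{l\le N}.$$

*Step 1: $F_{N-1}$ is generically an immersion.* For colored loads this follows from Lemma 8. For white loads, take $P=I$ and sensors in general position. A kernel vector satisfies $\delta L\,x_l=0$ for at least $K-1$ independent rows. An antisymmetric matrix of rank at most one is zero, so $\delta L=0$ and $\delta P$ is diagonal. Sensor 1 then gives $\delta P=0$, and the other sensors give $\delta x_l=0$.

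*Step 2: good pairs.* Call a complex pair $(B,x)$ *good* if

- (i) $Q_B(y)=0$ only for $y=0$ in $\mathbb C^K$;
- (ii) $dQ_B(x)$ is injective;
- (iii) $Q_B(y)=Q_B(x)$ only for $y=\pm x$;
- (iv) $P_n$ and $L_n$ are linearly independent for each $n$.

Good pairs form a constructible set, which is also open in the Euclidean topology. Only the openness of (iii) needs comment. Under a small perturbation, all solutions $y$ stay bounded by (i). They therefore lie near $\pm x$, where (ii) gives local injectivity.

Let $P=I$, and let $L$ be antisymmetric with nonzero off-diagonal entries. Then $Q_B(y)=Q_B(x)$ forces $y=Sx$ for a diagonal sign matrix $S$, with $x\circ(SLS-L)x=0$. For generic $x$ this implies $S=\pm I$, and the pair is good. Goodness is unaffected by rescaling $L$, so (7) gives good white pairs as well.

A constructible set with nonempty interior contains a dense Zariski open set. Hence almost every real $(B,x)\in\mathcal B\times\mathbb R^K$ is good. By (5), the pair $(B,x_1)$ is also good for almost every $B$.

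Call $(\Psi,B)$ *generic* if every $(B,x_l)$ is good and $F_{N-1}$ is an immersion there. Such points form an open set of full measure, and $F_N$ is an immersion on it.

*Step 3: the last sensor fixes the image of $Q_B$.* Suppose that a set of points $(\Psi,B)$ of positive measure have a competitor $(\Psi',B')$ with the same $F_N$, not obtained by flipping rows. This set is semialgebraic, so it has interior. By semialgebraic choice, on some open set the competitor can be chosen as a smooth function $\Phi(\Psi,B)$.

Since $F_N\circ\Phi=F_N$, the map $\Phi$ is a local diffeomorphism at generic points. We may thus pick a generic point whose competitor is also generic.

Now vary $x_N$ alone. The competitor's value of $F_{N-1}$ stays fixed, so $B'$ stays fixed by local injectivity. Hence $Q_B$ maps an open subset of $\mathbb R^K$ into the image of $Q_{B'}$.

By (i), both maps define finite morphisms on $\mathbb{CP}^{K-1}$. Their images are irreducible projective varieties of dimension $K-1$. A real open set is Zariski dense, so the two images coincide.

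*Step 4: the image determines the map.* Property (iii) holds on an open set of $x$, so both morphisms are birational onto their common image. Each is therefore a normalization of it. Normalizations are unique up to isomorphism, and automorphisms of projective space are linear. So there is an invertible matrix $D$ such that $Q_{B'}(Dx)$ is proportional to $Q_B(x)$. The factor is a regular function on projective space, hence constant, and we absorb it into $D$.

Comparing coordinates, the linear form $(Dx)_n$ divides both $x_n(Px)_n$ and $x_n(Lx)_n$, where $x_n$ here denotes the $n$th coordinate of $x$. By (iv) it is a multiple of $x_n$. So $D$ is diagonal.

For each sensor, $Q_B(D^{-1}x_l')=Q_{B'}(x_l')=Q_B(x_l)$, and (iii) gives $x_l'=\pm Dx_l$. Sensor 1 forces $D=\pm I$. Then $B'=B$ and $x_l'=\pm x_l$, a contradiction. By Fubini's theorem, uniqueness holds for almost every $\theta$.

*Step 5: stability.* Now let the poles vary, and put $F(\theta)=(\lambda,F_N)$. Let $d$ be the dimension of its domain, in which $\Psi$ and $B\in\mathcal B$ are restricted only by $x_1=(1,\dots,1)$. Embed this domain semialgebraically in a bounded ball.

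The graph of $F$ has dimension $d$, so the points of its closure outside the graph form a set of dimension less than $d$. Let $Z$ be the projection of this set to the data space. As $F$ is generically an immersion, $F(\theta)\notin Z$ for almost every $\theta$.

For such $\theta$, any sequence with $F(\theta_j)\to F(\theta)$ has a subsequence converging to a preimage of $F(\theta)$. The preimages are the finitely many sign flips of $\theta$, and $F$ is an immersion at each. Hence the distance from any $\theta'$ to this finite set is at most $C\|F(\theta')-F(\theta)\|$, once the latter is small.

The sensors' estimates $\hat F$ have error $O(M^{-1/2})$ in probability, whatever their starting times. Let $\hat\theta$ minimize $\|F(\cdot)-\hat F\|$ to within $M^{-1/2}$. Then $\|F(\hat\theta)-F(\theta)\|\le2\|\hat F-F(\theta)\|+M^{-1/2}$, which gives the stated rate. ∎

### H. Proof of Theorem 6 (linear measurements)

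Change one entry in the second row of $\Psi$ by $3\varepsilon$. As in Step 3 of Appendix E, the covariance of the stacked records changes by $O(\varepsilon)$ in operator norm, for every $M$. Since $V_0\succeq\sigma^2I$,

$$(1-C\varepsilon)V_0\preceq V_1\preceq(1+C\varepsilon)V_0 .$$

Condition on the functionals, and discard any that are linearly dependent on the others. The covariances of the measurements satisfy the same two inequalities. Their generalized eigenvalues $\varrho_i$ thus lie within $C\varepsilon$ of 1. The Kullback–Leibler divergence between the two laws is

$$\tfrac12\sum_i(\varrho_i-1-\ln\varrho_i)\le CM'\varepsilon^2 .$$

An ε-accurate scheme needs total variation distance at least $1/2$. Pinsker's inequality gives $M'\ge c/\varepsilon^2$. ∎
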